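# Optimal Parameter-Free Federated TD Learning under Markov Noise and Unknown Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ agents evaluate a policy, each from one Markovian trajectory of length $T$, in environments that differ by an unknown amount $\varepsilon$. Naskar, Thoppe, Negi, and Gupta showed that parameter-free federated temporal difference (TD) learning has mean-square error $\tilde O(1/(NT)+T^{-2\beta})+O(\varepsilon^2)$, where $\beta<1$, with communication at every step. We give a parameter-free TD method whose error at every agent is at most
$$C\Big(\frac1{NT}+\min\Big\{\varepsilon^2,\frac{\ln (eN)}{T}\Big\}+e^{-T/C}\Big)$$
under both the average-reward and discounted criteria. The constant $C$ is polynomial in the mixing time, the conditioning, and the reward bound. The method uses $O(d)$ memory for $d$ features, and two communication rounds once $T\ge\ln^4(eN)$. We prove lower bounds for all three terms. In particular, the factor $\ln(eN)$ is the exact price of not knowing $\varepsilon$.

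**Index Terms.** Federated learning, reinforcement learning, Markov processes, personalization, minimax rates.

## I. Introduction

In federated reinforcement learning, agents exchange parameters through a server while their trajectories stay local. The main hope is a linear speedup: $N$ agents with $T$ samples each should do as well as one agent with $NT$ samples. For TD learning with Markovian data, such speedups are known for identical environments [2] and for a common model in heterogeneous ones [3]–[5]. The stepsizes in these results depend on unknown properties of the environments.

Naskar et al. [1] removed this dependence through Polyak–Ruppert averaging [6]. For average-reward TD(0) with stepsize $(t+1)^{-\beta}$, $\beta\in(1/2,1)$, their main theorem bounds the distance to agent $i$'s own solution by
$$\mathbb E\|\bar\theta_T-\theta_i^*\|^2=O\Big(\frac{\ln^2T}{NT}+\frac{\ln^2T}{T^{2\beta}}+\varepsilon^2\Big).\tag{1}$$
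They also state a discounted counterpart, of the form $O(1/(NT))+O(\varepsilon^2)$. The bound (1) does not vanish as $T\to\infty$, and it gives a linear speedup only for $N\lesssim T^{2\beta-1}$. Its constants are exponential in the mixing time, and the algorithm needs $T$ communication rounds.

Other work treats these issues separately. Tian et al. [7] use one round, but need identical environments and a tuned stepsize, and retain a term $\tilde O(T^{-2})$. Personalized methods remove the $\varepsilon^2$ floor using density ratios between agents [8] or a shared subspace [9]. Labbi et al. [10] need neither, but their analysis assumes independent and identically distributed (IID) samples, a tuned stepsize, and communication at every step. For one agent under discounting, [11] and [12] study stepsizes that need little problem knowledge. In [12], not knowing the mixing time leads to doubly exponential constants.

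This leaves the question of the best error that an agent can attain with no knowledge of the problem. We answer it for all $N$, $T$, and $\varepsilon\le1$, up to constant factors and the base of an exponential term.

- **A sharper common model.** Theorem III.1 removes the logarithms from (1) and replaces $T^{-2\beta}$ by $e^{-T/C}$, with $C$ polynomial. The linear speedup therefore extends to exponentially many agents.
- **No heterogeneity floor.** Theorem III.2 further replaces $\varepsilon^2$ by $\min\{\varepsilon^2,\ln(eN)/T\}$, without knowledge of $\varepsilon$ or the noise level.
- **Almost no communication.** These results need one and two rounds, respectively, when $T\ge\ln^4(eN)$. Otherwise they need fewer than $\ln^4(eN)$ rounds.
- **Matching lower bounds.** Theorem III.3 shows that each term is necessary, even for an estimator that sees all the data.

**Table I.** The closest results, with problem constants omitted. Our round counts assume $T\ge\ln^4(eN)$.

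| Reference | Sampling | Parameter-free | Rounds | Error to an agent's own solution |
|---|---|---|---|---|
| Tian et al. [7] | Markov, $\varepsilon=0$ | No | $1$ | $\tilde O(\frac1{NT}+\frac1{T^2})$ |
| Naskar et al. [1] | Markov | Yes | $T$ | $\tilde O(\frac1{NT}+\frac1{T^{2\beta}})+\varepsilon^2$ |
| Labbi et al. [10] | IID | No | $T$ | No floor; speedup at low heterogeneity |
| Theorem III.1 | Markov | Yes | $1$ | $\frac1{NT}+\varepsilon^2+e^{-T/C}$ |
| Theorem III.2 | Markov | Yes | $2$ | $\frac1{NT}+\min\{\varepsilon^2,\frac{\ln(eN)}T\}+e^{-T/C}$ |

Several ingredients are borrowed. Mini-batch TD on Markovian data appears in [13], and gaps between batches in [14]. Contraction of the mean TD step with an eigenvalue-free stepsize goes back to [15]. The bias–variance argument for one-shot averaging is that of [7], and our test uses a betting supermartingale in the spirit of [16].

Rates of a similar shape occur in IID multi-task estimation. There, Duan and Wang [17] lose a logarithm of the number of tasks and ask whether it is a price of adaptation; see also [18]. Our lower bound on this price in TD learning applies the method of Lepskii [19] and Brown and Low [20].

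## II. Setup and Problem Formulation

Agent $i\in[N]$ has a Markov decision process $(\mathcal S,\mathcal A,\mathcal R_i,\mathcal P_i)$, where $\mathcal S$ and $\mathcal A$ are finite. It follows a fixed policy $\mu$ from an arbitrary fixed state. For $0\le t<T$, it observes the transition $Z_t^i=(s_t^i,a_t^i,s_{t+1}^i)$ and its reward. Different agents' trajectories are independent. Let $P_i$ and $\mathcal R_i^\mu$ be the transition matrix and mean reward vector under $\mu$.

**A1 (Ergodicity).** Every $P_i$ is irreducible and aperiodic.

Let $d_i$ be the stationary distribution of $P_i$, and let $D_i=\operatorname{diag}(d_i)$. Fix an integer $\tau\ge1$ such that, for every $i$, any two rows of $P_i^\tau$ are within $1/2$ in total variation. Then
$$\|P_i^t(s,\cdot)-d_i\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}.\tag{2}$$

Let $\Phi\in\mathbb R^{|\mathcal S|\times d}$ be a feature matrix with rows $\phi(s)^\top$. We write $\gamma\in[0,1)$ for the discount factor and set $\gamma=1$ for average reward. Define
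$$A_i=\Phi^\top D_i(I-\gamma P_i)\Phi,\qquad b_i=\Phi^\top D_i\mathcal R_i^\mu,\qquad v_i=\Phi^\top d_i,\qquad r_i^*=d_i^\top\mathcal R_i^\mu .$$
We treat both criteria through a parameter $x$ and a TD direction $F_i(x,Z)$, where $Z=(s,a,s')$.

*Discounted criterion.* Here $x=\theta$, the target is $x_i^*=\theta_i^*=A_i^{-1}b_i$, and
$$F_i(x,Z)=\phi(s)\big[\mathcal R_i(s,a)+(\gamma\phi(s')-\phi(s))^\top\theta\big].$$

*Average-reward criterion.* Here $x=(r,\theta)$, the target is $x_i^*=(r_i^*,\theta_i^*)$ with $\theta_i^*=A_i^{-1}(b_i-v_ir_i^*)$, and
$$F_i(x,Z)=\Big(\mathcal R_i(s,a)-r,\ \ \phi(s)\big[\mathcal R_i(s,a)-r+(\phi(s')-\phi(s))^\top\theta\big]\Big).$$

These are the targets of [1]. We call an algorithm *parameter-free* if it uses only $N$, $T$, $\gamma$, the features, and the observed data.

## III. Main Results

Our building block is TD(0) with stepsize $1/2$, applied to blocks of transitions whose first $g$ entries are skipped.

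> **Algorithm 1: Block TD**
>
> *Input:* a team $\mathcal I\subseteq[N]$ and integers $\ell>g\ge0$, $K>K_0\ge0$. Put $n=|\mathcal I|$, $m=\ell-g$, and $x_0=0$.
>
> 1. For $k=0,\dots,K-1$, let $W_k=\{k\ell+g,\dots,(k+1)\ell-1\}$ and
> $$x_{k+1}=x_k+\frac1{2nm}\sum_{i\in\mathcal I}\sum_{t\in W_k}F_i(x_k,Z_t^i).$$
> 2. Return $(K-K_0)^{-1}\sum_{k=K_0}^{K-1}x_k$.

For a horizon $U\ge2$, we use two instances of Algorithm 1.

- $\mathrm{Solo}_i(U)$ takes $\mathcal I=\{i\}$, $\ell=\lceil U^{3/5}\rceil$, $g=\lfloor U^{1/2}\rfloor$, $K=\lfloor U/\ell\rfloor$, and $K_0=\lfloor K^{3/4}/2\rfloor$.
- $\mathrm{Joint}(U)$ takes $\mathcal I=[N]$, $\ell=1$, $g=0$, $K=U$, and $K_0=\lfloor U/2\rfloor$.

Put $L=\ln(eN)$ and $h=\sqrt{L/T}$, and define
$$\mathrm{Shared}(U)=\begin{cases}\frac1N\sum_{j}\mathrm{Solo}_j(U),&T\ge L^4,\\ \mathrm{Joint}(U),&T<L^4.\end{cases}$$
Let $\Pi$ be the projection onto the Euclidean ball of radius $T$ about the origin. Our common model is $\hat x=\Pi\,\mathrm{Shared}(T)$. Algorithm 2 lets each agent decide whether to keep it.

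> **Algorithm 2: Personalized TD at agent $i$**
>
> Put $T_1=\lfloor T/2\rfloor$, $T_2=\lfloor3T/4\rfloor$, $w=\lceil h^{-1/2}\rceil$, and $M=\lfloor(T-T_2)/(2w)\rfloor$.
>
> 1. At time $T_1$, receive the pilot estimate $y=\mathrm{Shared}(T_1)$.
> 2. Let $G$ be the average of $F_i(y,Z_t^i)$ over $T_1\le t<T_2$. Set $u=G/\|G\|$, or $u=0$ if $G=0$.
> 3. From time $T_2$, form $M$ consecutive batches of length $2w$. Let $S_j$ be the sum of $\langle u,F_i(y,Z_t^i)\rangle$ over the last $w$ times of batch $j$. Set
> $$\Lambda=\sum_{j=1}^M\big(hS_j-h^2S_j^2\big).$$
> 4. If $\Lambda\ge5L$, *switch* and return $\hat x^i=\Pi\,\mathrm{Solo}_i(T)$. Otherwise *stay* and return $\hat x^i=\hat x$.

All of an agent's computations run concurrently on its one trajectory. They need $O(d)$ memory and $O(d)$ operations per transition, and each message has $O(d)$ entries.

If $T\ge L^4$, computing $\hat x$ takes one round and Algorithm 2 takes two. If $T<L^4$, the two joint runs share their iterates, so $T<L^4$ rounds suffice.

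Our remaining assumptions are implied by those of [1].

**A2 (Heterogeneity).** For all $i,j,s,a$, we have $\|P_i(s,\cdot)-P_j(s,\cdot)\|_{\rm TV}\le\varepsilon_p$ and $|\mathcal R_i(s,a)-\mathcal R_j(s,a)|\le\varepsilon_r$. We write $\varepsilon=\varepsilon_p+\varepsilon_r$, which need not be small.

**A3 (Rewards).** $|\mathcal R_i(s,a)|\le R$ for all $i,s,a$.

**A4 (Features).** $\Phi$ has full column rank and $\|\phi(s)\|\le1$ for all $s$. For average reward, the all-ones vector is outside the column space of $\Phi$.

As in [1], A1 and A4 give a number $\lambda\in(0,1]$ with $\theta^\top A_i\theta\ge\lambda\|\theta\|^2$ for all $i$ and $\theta$. Let $\kappa=\max\{2,\tau,1/\lambda,R\}$. **Throughout, $C$ denotes a number of the form $c\kappa^c$, where $c\ge1$ is absolute.** Its value may change between occurrences. It has no other dependence on $N,T,\varepsilon,\gamma,d$, or $|\mathcal S|$.

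Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, using the Frobenius norm for random matrices. Each TD direction is affine: $F_i(x,Z)=F_i(0,Z)-H(Z)x$. Let $\bar F_i(x)$ and $H_i$ be the stationary means of $F_i(x,Z)$ and $H(Z)$ at agent $i$. Then $\bar F_i(x)=H_i(x_i^*-x)$.

For a team $\mathcal I$, let $H_{\mathcal I}$ be the average of its matrices $H_i$, and let $x_{\mathcal I}^*$ be the root of $\sum_{i\in\mathcal I}\bar F_i$. Define
$$x^\circ=\begin{cases}\frac1N\sum_jx_j^*,&T\ge L^4,\\ x_{[N]}^*,&T<L^4,\end{cases}\qquad\qquad\zeta_i=\|x^\circ-x_i^*\|.$$
Lemma IV.1 shows that $\zeta_i\le C\varepsilon$. Finally, let
$$V_i=\lim_{t\to\infty}\frac1t\,\mathbb E\Big\|\sum_{k<t}H_i^{-1}F_i(x_i^*,Z_k^i)\Big\|^2,\qquad V=\frac1N\sum_iV_i.$$
Thus $V_i$ is the trace of the usual Polyak–Ruppert asymptotic covariance.

**Theorem III.1 (Common model).** *Assume A1–A4, under either criterion. Let $N\ge1$, $T\ge4$, and $i\in[N]$.*

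*(a) We have*
$$\mathbb E\|\hat x-x_i^*\|^2\le C\Big(\frac1{NT}+\varepsilon^2+e^{-T/C}\Big).$$

*(b) If $T\ge\max\{L^4,C\}$, then*
$$\|\hat x-x_i^*\|_2\le\frac{\sqrt V+CT^{-1/10}}{\sqrt{NT}}+\zeta_i .$$

**Theorem III.2 (Personalized models).** *Under the same assumptions, the following hold.*

*(a) We have*
$$\mathbb E\|\hat x^i-x_i^*\|^2\le C\Big(\frac1{NT}+\min\Big\{\varepsilon^2,\frac{\ln(eN)}T\Big\}+e^{-T/C}\Big).$$

*(b) If $T\ge\max\{L^4,C\}$, then*
$$\|\hat x^i-x_i^*\|_2\le\frac{\sqrt V+C(T^{-1/10}+N^{-1/2})}{\sqrt{NT}}+C\min\{\zeta_i,h\},\tag{3}$$
*and, when $\zeta_i>0$,*
$$\|\hat x^i-x_i^*\|_2\le\frac{\sqrt{V_i}+CT^{-1/10}}{\sqrt T}+\frac{CL}{T\zeta_i}.\tag{4}$$

For the lower bounds, let $\mathfrak M(\varepsilon)$ be the class of $N$-agent instances satisfying A1–A4 with heterogeneity at most $\varepsilon$ and
$$d=1,\qquad\|\Phi\|_F=1,\qquad R=1,\qquad\tau=1,\qquad\lambda=1/8.$$
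An *estimator* $\hat\theta$ is any possibly randomized function of $\Phi$, $\gamma$, and all $N$ observed trajectories. Its *risk* is $\mathbb E(\hat\theta-\theta_1^*)^2$.

**Theorem III.3 (Lower bounds).** *Fix either criterion and $N,T\ge1$. There is an instance $\mathcal M_0\in\mathfrak M(0)$ such that the following hold for every estimator and every $\varepsilon\in[0,1]$.*

*(a) The worst-case risk over $\mathfrak M(\varepsilon)$ is at least*
$$\frac1{72}\Big(\frac1{NT}+\min\Big\{\varepsilon^2,\frac1T\Big\}+4^{-T}\Big).$$

*(b) If the risk at $\mathcal M_0$ is at most $1/(\varrho T)$ for some $\varrho\ge1$, then the worst-case risk over $\mathfrak M(\varepsilon)$ is at least $\frac1{24}\min\{\varepsilon^2,\ln(e\varrho)/T\}$.*

*(c) If the risk at $\mathcal M_0$ is at most $c_1(1/(NT)+e^{-T/c_1})$ for some $c_1\ge1$, then the worst-case risk over $\mathfrak M(\varepsilon)$ is at least $c_2\min\{\varepsilon^2,\ln(eN)/T\}$. Here $c_2>0$ depends only on $c_1$.*

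**Remark III.4.** If $\varepsilon$ were known, an agent could use $\hat x$ when $\varepsilon^2\le1/T$ and $\Pi\,\mathrm{Solo}_i(T)$ otherwise. This attains the rate in Theorem III.3(a), up to the base of the exponential. Part (c) shows that a single estimator that keeps the linear speedup at $\varepsilon=0$ must pay the logarithm in Theorem III.2.

**Remark III.5.** For identical environments, (3) gives the pooled error $(V+o(1))/(NT)$ as $N,T\to\infty$ with $T\ge L^4$. For a fixed instance with $\zeta_i>0$, (4) gives the single-agent error $(V_i+o(1))/T$. The logarithm is therefore paid only at intermediate levels of heterogeneity.

**Remark III.6.** Unlike the algorithms of [1], ours use the horizon. To avoid this, restart on epochs of lengths $4,8,16,\dots$ and report the output of the last completed epoch. That epoch has length at least $T/4$, and our bounds allow arbitrary initial states. Hence part (a) of both upper bounds still holds.

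## IV. Proofs

Section IV-A states four intermediate lemmas and proves the theorems. Section IV-B derives these lemmas from three technical results, which are proved in Section IV-C.

Let $\mathcal F_t$ be generated by all agents' states up to time $t$ and actions before time $t$. In Lemmas IV.2–IV.4, we assume $T\ge C_0$ and $U\in\{T_1,T\}$. The threshold $C_0\ge12R/\lambda$ has the form $c\kappa^c$. It is chosen last, and no constant in the lemmas depends on it.

### A. Proofs of Theorems III.1–III.3

**Lemma IV.1.** *We have $\|x_i^*\|,\|x^\circ\|\le12R/\lambda$ and $\zeta_i\le C\varepsilon$.*

The next lemma shows that skipping a vanishing fraction of the data makes a local run almost unbiased, without changing its leading variance.

**Lemma IV.2.** *The error $e_i(U)=\mathrm{Solo}_i(U)-x_i^*$ satisfies*
$$\|e_i(U)\|_2\le\sqrt{V_i/U}+CU^{-3/5},\qquad\|e_i(U)\|_8\le CU^{-1/2},\qquad\|\mathbb Ee_i(U)\|\le Ce^{-U^{3/10}/C}.$$

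**Lemma IV.3.** *We have $\|\mathrm{Shared}(U)-x^\circ\|_8\le C((NT)^{-1/2}+e^{-T/C})$. If $T\ge L^4$, then also*
$$\|\mathrm{Shared}(T)-x^\circ\|_2\le\frac{\sqrt V+CT^{-1/10}}{\sqrt{NT}}.$$

**Lemma IV.4.** *In Algorithm 2, let $\delta=\|y-x_i^*\|$. On the event $\|y\|\le1+24R/\lambda$:*

*(i) if $\delta\le h/3$, then $\mathbb P(\mathrm{switch}\mid\mathcal F_{T_1})\le N^{-4}+2e^{-T/C}$;*

*(ii) $\delta^4\,\mathbb P(\mathrm{stay}\mid\mathcal F_{T_1})\le Ch^4$.*

We first dispose of short horizons. If $T<C_0$, every projected output is within $C_0+12R/\lambda$ of $x_i^*$. Its squared error is then at most $Ce^{-T/C}$ for a suitable $C$, which proves part (a) of both upper bounds.

If $T\ge C_0$, the projection ball contains $x_i^*$. Projection cannot increase the error, so we omit it below.

**Proof of Theorem III.1.** The triangle inequality gives
$$\|\hat x-x_i^*\|_2\le\|\mathrm{Shared}(T)-x^\circ\|_2+\zeta_i.$$
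Both parts follow from Lemmas IV.1 and IV.3. ∎

**Proof of Theorem III.2.** Write $\zeta=\zeta_i$ and $\bar x=\mathrm{Shared}(T)$. Since $h\ge T^{-1/2}$, Lemma IV.3 bounds both $\|y-x^\circ\|_8$ and $\|\bar x-x^\circ\|_8$ by $Ch$.

Suppose $\zeta>0$. On the event $\|y-x^\circ\|\le\zeta/2$, we have $\delta\ge\zeta/2$, and Lemma IV.1 gives $\|y\|\le24R/\lambda$. Apply Lemma IV.4(ii) on this event and Markov's inequality to its complement. This yields
$$\mathbb P(\mathrm{stay})\le C(h/\zeta)^4.\tag{5}$$

Next suppose $0\le\zeta\le h/6$. On the event $\|y-x^\circ\|\le1/(6\sqrt T)$, we have $\delta\le h/3$ and $\|y\|\le1+12R/\lambda$. Lemma IV.4(i), Markov's inequality, and Lemma IV.3 give
$$\mathbb P(\mathrm{switch})\le N^{-4}+2e^{-T/C}+\big(6\sqrt T\,\|y-x^\circ\|_8\big)^8\le C\big(N^{-4}+e^{-T/C}\big).\tag{6}$$

For any $\zeta$, splitting on the decision gives
$$\|\hat x^i-x_i^*\|_2\le\|(\bar x-x^\circ)\mathbf 1_{\rm stay}\|_2+\zeta\,\mathbb P(\mathrm{stay})^{1/2}+\|e_i(T)\mathbf 1_{\rm switch}\|_2.\tag{7}$$
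By (5), the second term is at most $\zeta\,\mathbb P(\mathrm{stay})^{1/4}\le C\min\{\zeta,h\}$.

By Hölder's inequality and Lemma IV.2, the third term is at most $CT^{-1/2}\mathbb P(\mathrm{switch})^{1/4}$. If $\zeta>h/6$, this is at most $C\min\{\zeta,h\}$. Otherwise (6) applies. In both cases,
$$\|\hat x^i-x_i^*\|_2\le\|\bar x-x^\circ\|_2+C\min\{\zeta,h\}+\frac C{N\sqrt T}+Ce^{-T/C}.$$
Part (a) now follows from Lemmas IV.1 and IV.3.

If $T\ge L^4$, then $\ln(NT)\le5T^{1/4}$. Hence $e^{-T/C}\le1/(NT)$ for $T\ge C_0$, and the second bound of Lemma IV.3 gives (3).

To prove (4), bound the first term of (7) by $\|\bar x-x^\circ\|_4\,\mathbb P(\mathrm{stay})^{1/4}$. By (5), the first two terms are then at most $Ch^2/\zeta$. The third is at most $\|e_i(T)\|_2$, which Lemma IV.2 bounds. ∎

**Proof of Theorem III.3.** All instances below have one action, and every agent starts at state $0$.

*A three-state family.* Let $\mathcal S=\{0,1,-1\}$, $\mathcal R(s)=s$, and $\phi(s)=|s|/\sqrt2$. For $q\in[0,1/2]$, let every row of the transition matrix be
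$$\Big(\frac12,\ \frac{1+q}4,\ \frac{1-q}4\Big).$$
Then $\tau=1$ and
$$A=\frac{2-\gamma}8,\qquad b=\frac q{2\sqrt2},\qquad v=\frac1{2\sqrt2},\qquad r^*=\frac q2.$$
Thus $\theta^*(q)=2\sqrt2\,q/(2-\gamma)$ under discounting and $\theta^*(q)=\sqrt2\,q$ for average reward. In both cases, $\theta^*(0)=0$ and $\theta^*(q)\ge\sqrt2\,q$.

Let $\mathcal M_0$ give every agent the parameter $0$. Let $\mathcal M_1$ give the parameter $q$ to $n$ agents, including agent $1$, and $0$ to the rest. Denote the two risks by $\mathcal E_0$ and $\mathcal E_1$.

Under $\mathcal M_0$, the likelihood ratio has second moment $(1+q^2/2)^{nT}\le e^{nTq^2/2}$. The triangle and Cauchy–Schwarz inequalities give the constrained risk inequality of [20]:
$$\sqrt2\,q\le\mathbb E_1|\hat\theta-\theta^*(q)|+\mathbb E_1|\hat\theta|\le\sqrt{\mathcal E_1}+\sqrt{e^{nTq^2/2}\,\mathcal E_0}.\tag{8}$$

Take $n=N$ and $q=1/(2\sqrt{NT})$. Both instances lie in $\mathfrak M(0)$, and (8) gives $\max\{\mathcal E_0,\mathcal E_1\}\ge1/(9NT)$.

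*Part (b).* Take $n=1$ and
$$q^2=\min\Big\{\frac{\varepsilon^2}4,\ \frac{2\max\{1,\ln\varrho\}}T\Big\}.$$
Then $\mathcal M_1\in\mathfrak M(\varepsilon)$, and it suffices to show that $\max\{\mathcal E_0,\mathcal E_1\}\ge q^2/6$. This is immediate if $\mathcal E_0\ge q^2/e$, so assume otherwise.

If $Tq^2\le2$, then $e^{Tq^2/2}\mathcal E_0\le q^2$. If $Tq^2>2$, then $Tq^2\le2\ln\varrho$, so $e^{Tq^2/2}\mathcal E_0\le1/T\le q^2$. In either case, (8) gives $\mathcal E_1\ge(\sqrt2-1)^2q^2\ge q^2/6$.

For $\varrho=1$, this argument does not use the hypothesis of (b). The bound $\frac1{24}\min\{\varepsilon^2,1/T\}$ therefore holds for every estimator.

*Part (a).* It remains to obtain the exponential term. Let $\mathcal S=\{0,\dots,T+1\}$. From $s$, move to $0$ or to $\min\{s+1,T+1\}$ with equal probabilities. Then $\tau=1$. The stationary masses of $0$ and $T+1$ are $1/2$ and $p=2^{-T-1}\le1/4$.

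Let $\phi$ equal $1/\sqrt2$ at these two states and $0$ elsewhere. Consider two homogeneous instances, with reward $+1$ or $-1$ at $T+1$ and $0$ elsewhere. They satisfy
$$A=\tfrac12\big[\tfrac12+p-\gamma(\tfrac14+p)\big]\in[\tfrac18,\tfrac38],\qquad b=\pm\frac p{\sqrt2},\qquad b-vr^*=\pm\frac p{\sqrt2}\big(\tfrac12-p\big).$$
Under either criterion, the two targets are $\pm\theta^*$ with $(\theta^*)^2\ge2p^2/9=4^{-T}/18$. No agent reaches $T+1$ within $T$ steps, so the data have the same law in both instances. One of the risks is therefore at least $4^{-T}/18$. Averaging the three lower bounds proves (a).

*Part (c).* The hypothesis gives $T\mathcal E_0\le c_3e^{-\min\{L,T\}/c_3}$ for some $c_3\ge1$ depending only on $c_1$. Put
$$\varrho=\max\{1,\ c_3^{-1}e^{\min\{L,T\}/c_3}\}.$$
Then $\ln(e\varrho)\ge c_4\min\{L,T\}$, where $c_4>0$ depends only on $c_1$. Apply (b), or its unconditional version if $\varrho=1$. Since $\varepsilon\le1$, we have $\min\{\varepsilon^2,L/T,1\}=\min\{\varepsilon^2,L/T\}$, and (c) follows. ∎

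### B. Proofs of the Key Intermediate Lemmas

We use three technical results. The first concerns the mean dynamics.

**Lemma IV.5.** *(i) We have $\|H(Z)\|_F\le3$ and $\|F_i(x,Z)\|\le2R+3\|x\|$. The iterates of Algorithm 1 satisfy $\|x_k\|\le R\,3^k$.*

*(ii) There is a norm $|\cdot|$ with $\|x\|\le|x|\le3\|x\|$ such that, for every team,*
$$|(I-H_{\mathcal I}/2)x|\le(1-\lambda/4)|x|.$$
*Consequently, $\|H_{\mathcal I}^{-1}\|_{\rm op}\le6/\lambda$ and $\|x_{\mathcal I}^*\|\le12R/\lambda$.*

The second is a dimension-free concentration bound over an arbitrary set of times.

**Lemma IV.6.** *Let $\mathcal I$ be a team of size $n$. For $i\in\mathcal I$, let $f_i$ map transitions into a Euclidean space, with $\|f_i\|\le B$ and stationary mean $\bar f_i$. For a fixed set $J\subseteq\{t_0,\dots,t_0+m-1\}$, put*
$$X=\sum_{i\in\mathcal I}\sum_{t\in J}\big(f_i(Z_t^i)-\bar f_i\big).$$
*Then, for $z>0$ and an absolute constant $c$,*
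$$\|\mathbb EX\|\le4nB\tau\,2^{-\lfloor t_0/\tau\rfloor},\qquad\|X-\mathbb EX\|_{16}\le cB\tau\sqrt{nm},$$
$$\mathbb P(\|X-\mathbb EX\|\ge z)\le2\exp\Big(-\frac{z^2}{400\,nmB^2\tau^2}\Big).$$

Initial states are arbitrary, so the Markov property lets us apply this lemma conditionally on $\mathcal F_t$, with time counted from $t$.

The third result linearizes Algorithm 1. For a run of that algorithm, write
$$\Delta_k=x_k-x_{\mathcal I}^*,\qquad z_k=\frac1{nm}\sum_{i\in\mathcal I}\sum_{t\in W_k}F_i(x_{\mathcal I}^*,Z_t^i).$$
Let $\bar\Delta$ and $\bar z$ be their averages over $K_0\le k<K$.

**Lemma IV.7.** *There is a constant $C$ such that, whenever $K_0\ge C$ and $nm\ge CK$,*
$$\|\bar\Delta-H_{\mathcal I}^{-1}\bar z\|_8\le C\Big(\frac1{nm}+\frac1{(K-K_0)\sqrt{nm}}+e^{-K_0/C}\Big).$$

**Proof of Lemma IV.1.** The norm bounds follow from Lemma IV.5(ii). Next,
$$d_j^\top-d_i^\top=(d_j-d_i)^\top P_i^\tau+d_j^\top(P_j^\tau-P_i^\tau).$$
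The first term has total variation norm at most $\frac12\|d_j-d_i\|_{\rm TV}$. Telescoping the matrix powers bounds the second by $\tau\varepsilon_p$. Hence $\|d_j-d_i\|_{\rm TV}\le2\tau\varepsilon_p$.

The stationary laws of $(s,s')$ at agents $i$ and $j$ are thus within $(2\tau+1)\varepsilon_p$. The vector $\bar F_j(x)$ is an expectation under this law, with $\mathcal R_j^\mu(s)$ in place of the reward. Since $\bar F_i(x_i^*)=0$, we get $\|\bar F_j(x_i^*)\|\le C\varepsilon$. Therefore, for every team,
$$\|x_{\mathcal I}^*-x_i^*\|=\Big\|H_{\mathcal I}^{-1}\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\bar F_j(x_i^*)\Big\|\le C\varepsilon.$$
Apply this to singletons or to $[N]$, according to the definition of $x^\circ$. ∎

**Proof of Lemma IV.2.** Up to absolute factors, $m$, $K$, and $K_0$ have orders $U^{3/5}$, $U^{2/5}$, and $U^{3/10}$. The number $Q=(K-K_0)m$ of samples in $\bar z$ satisfies
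$$U(1-cU^{-1/10})\le Q\le U.$$
For $T\ge C_0$, Lemma IV.7 applies and gives
$$\|e_i(U)-H_i^{-1}\bar z\|_8\le CU^{-3/5}.\tag{9}$$

*Eighth moment.* Apply Lemma IV.6 with $J=\bigcup_{k=K_0}^{K-1}W_k\subseteq\{0,\dots,U-1\}$. It gives $\|\bar z\|_8\le C\sqrt U/Q$. Together with (9), this proves the second claim.

*Second moment.* Drop the superscript $i$ and put $f=H_i^{-1}F_i(x_i^*,\cdot)$, which has stationary mean zero. By (2), the function
$$\psi(s)=\sum_{t\ge0}\mathbb E[f(Z_t)\mid s_0=s]$$
is bounded by $C$. The variables $\eta_t=f(Z_t)+\psi(s_{t+1})-\psi(s_t)$ are martingale differences bounded by $C$.

By telescoping and orthogonality, the stationary mean of $\|\eta_t\|^2$ is $V_i$. In particular, $V_i\le C$. Also, (2) gives
$$\mathbb E\Big\|\sum_{t\in J}\eta_t\Big\|^2=\sum_{t\in J}\mathbb E\|\eta_t\|^2\le QV_i+C.$$
Telescoping within each window shows that $\|H_i^{-1}\bar z-Q^{-1}\sum_{t\in J}\eta_t\|\le C/m$. Hence
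$$\|H_i^{-1}\bar z\|_2\le\sqrt{V_i/Q}+C/m\le\sqrt{V_i/U}+CU^{-3/5}.$$
With (9), this proves the first claim.

*Bias.* The iterate $x_k$ is $\mathcal F_{k\ell}$-measurable, and $W_k$ starts $g$ steps later. For $t\in W_k$, (2) and Lemma IV.5(i) give
$$\big\|\mathbb E[F_i(x_k,Z_t)\mid\mathcal F_{k\ell}]+H_i\Delta_k\big\|\le C\,3^K2^{-g/\tau}\le Ce^{-K}.$$
The last step holds for $T\ge C_0$ because $g/K\ge U^{1/10}/2$. Lemma IV.5(ii) now yields
$$|\mathbb E\Delta_{k+1}|\le(1-\lambda/4)|\mathbb E\Delta_k|+Ce^{-K}.$$
Thus $\|\mathbb E\Delta_k\|\le Ce^{-K_0/C}$ for $K_0\le k<K$. Averaging proves the third claim. ∎

**Proof of Lemma IV.3.** Suppose first that $T\ge L^4$. Then $\mathrm{Shared}(U)-x^\circ$ is the average of the independent vectors $e_j(U)$. Since $\ln(NT)\le5T^{1/4}$ and $1/4<3/10$, Lemma IV.2 bounds each bias by $C/(NT)$ for $T\ge C_0$.

Burkholder's inequality [21] implies that Hilbert-space martingale differences $\xi_j$ satisfy
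$$\Big\|\sum_j\xi_j\Big\|_p\le(p-1)\Big(\sum_j\|\xi_j\|_p^2\Big)^{1/2},\qquad p\ge2.$$
Take $\xi_j=e_j(U)-\mathbb Ee_j(U)$. The case $p=8$ proves the first claim. For $p=2$, centering does not increase the norm, so
$$\|\mathrm{Shared}(T)-x^\circ\|_2\le\frac1N\Big(\sum_j\big(\sqrt{V_j/T}+CT^{-3/5}\big)^2\Big)^{1/2}+\frac C{NT}.$$
The triangle inequality in $\mathbb R^N$ gives the second claim.

Now suppose that $T<L^4$. Then $N>e^{T^{1/4}-1}\ge T^2/(8!\,e)$. For $T\ge C_0$, Lemma IV.7 therefore applies to $\mathrm{Joint}(U)$, and $N\ge T$. Its remainder is at most
$$C\Big(\frac1N+\frac1{T\sqrt N}+e^{-T/C}\Big)\le C\big((NT)^{-1/2}+e^{-T/C}\big).$$
Since $\sum_i\bar F_i(x^\circ)=0$, Lemma IV.6 with $J=\{K_0,\dots,U-1\}$ gives the same bound for $\|\bar z\|_8$. ∎

**Proof of Lemma IV.4.** Condition on $\mathcal F_{T_1}$. By Lemma IV.5(i),
$$\|F_i(y,\cdot)\|\le B:=2R+3(1+24R/\lambda).$$
Put $\nu=\langle u,\bar F_i(y)\rangle$ and $\xi_j=S_j-w\nu$. Both $u$ and $\nu$ are $\mathcal F_{T_2}$-measurable, and $|\nu|\le B$.

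There is a number $h_0=1/C$ such that $h\le h_0$ implies
$$hwB\le\tfrac14,\qquad2B\,2^{-\lfloor w/\tau\rfloor}\le h.\tag{10}$$
Indeed, $hw\le2\sqrt h$ for $h\le1$. Also, $2B\,2^{-\lfloor w/\tau\rfloor}\le cB\tau^3/w^3$, which is at most $w^{-2}\le h$ once $w\ge cB\tau^3$.

*(i).* Here $|\nu|\le3\delta\le h$. Condition further on $\mathcal F_{T_2}$.

Suppose $h\le h_0$. By (2) and (10), we have $|hS_j|\le1/4$, and the mean of $S_j$ given the history at the start of batch $j$ is at most $w(\nu+h)\le2wh$. Use $e^{z-z^2}\le1+z$ for $|z|\le1/2$ and condition successively on the batches. This gives
$$\mathbb Ee^\Lambda\le(1+2wh^2)^M\le e^{Th^2}=e^L.$$
By Markov's inequality, $\mathbb P(\Lambda\ge5L)\le e^{-4L}\le N^{-4}$.

Suppose $h>h_0$. A switch requires $\sum_jS_j\ge5L/h=5hT$, and hence $\sum_j\xi_j\ge4h_0T$. By Lemma IV.6, this sum has mean at most $4B\tau$, which is below $2h_0T$ for $T\ge C_0$. The tail bound in that lemma then bounds the switch probability by $2e^{-T/C}$.

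*(ii).* Since $\delta\le C$, the claim is immediate if $h>h_0$. Assume $h\le h_0$ and $\delta>0$. Let $\omega=\|\bar F_i(y)\|$. Lemma IV.5(ii) gives $\omega\ge\lambda\delta/6$.

The definition of $u$ implies $\nu\ge\omega-2\|G-\bar F_i(y)\|$. Lemma IV.6 gives $\|G-\bar F_i(y)\|_4\le CT^{-1/2}\le Ch$. Therefore
$$\mathbb P(\nu<\omega/2)\le C(h/\omega)^4.\tag{11}$$

Now condition on $\mathcal F_{T_2}$ with $\nu\ge\omega/2$. Since $w\le\lceil T^{1/4}\rceil$, we have $Mw\ge T/8-w\ge T/16$. Define
$$Y=h\Big|\sum_j\xi_j\Big|+2h^2\sum_j\xi_j^2 .$$
Using $S_j^2\le2w^2\nu^2+2\xi_j^2$ and $hw\nu\le1/4$, we obtain
$$\Lambda\ge\tfrac12hMw\nu-Y\ge\frac{L\omega}{64h}-Y.$$
Lemma IV.6 gives $\|\sum_j\xi_j\|_4\le C\sqrt T$ and $\|\xi_j\|_8^2\le Cw$. Thus
$$\|Y\|_4\le C(h\sqrt T+h^2T)\le CL.$$
Staying requires $Y+5L>L\omega/(64h)$. By Markov's inequality, this has probability at most $C(h/\omega)^4$. Add (11) and use $\omega\ge\lambda\delta/6$. ∎

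### C. Proofs of the Remaining Technical Results

**Proof of Lemma IV.5.** Under the two criteria, $H(Z)$ is respectively
$$\phi(s)(\phi(s)-\gamma\phi(s'))^\top\qquad\text{or}\qquad\begin{pmatrix}1&0\\ \phi(s)&\phi(s)(\phi(s)-\phi(s'))^\top\end{pmatrix}.$$
Hence $\|H(Z)\|_F\le\sqrt6$. Also, $\|F_i(0,Z)\|\le2R$. It follows that $\|x_{k+1}\|\le\frac52\|x_k\|+R$, which proves (i).

For (ii), let $(s,s')$ be a stationary transition of agent $i$. Put $\alpha=\phi(s)^\top\theta$ and $\alpha'=\phi(s')^\top\theta$. These variables have equal second moments, so for $\gamma\le1$,
$$\|A_i\theta\|^2\le\mathbb E(\alpha-\gamma\alpha')^2\le2\,\mathbb E[\alpha(\alpha-\gamma\alpha')]=2\theta^\top A_i\theta .$$
By convexity, the team average $A_{\mathcal I}$ satisfies the same inequality. Therefore
$$\|(I-A_{\mathcal I}/2)\theta\|^2\le\|\theta\|^2-\tfrac12\theta^\top A_{\mathcal I}\theta\le(1-\lambda/4)^2\|\theta\|^2.$$
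Under discounting, take $|x|=\|x\|$.

For average reward, take $|(r,\theta)|=2|r|+\|\theta\|$. The team average of the $v_i$ has norm at most one, so
$$|(I-H_{\mathcal I}/2)x|\le\tfrac32|r|+(1-\lambda/4)\|\theta\|\le(1-\lambda/4)|x|.$$
Finally, $H_{\mathcal I}^{-1}=\frac12\sum_{k\ge0}(I-H_{\mathcal I}/2)^k$ has operator norm at most $6/\lambda$. The bound on $x_{\mathcal I}^*$ follows from $\|\bar F_i(0)\|\le2R$. ∎

**Proof of Lemma IV.6.** For $t'\ge t$, (2) gives
$$\|\mathbb E[f_i(Z_{t'}^i)\mid\mathcal F_t]-\bar f_i\|\le2B\,2^{-\lfloor(t'-t)/\tau\rfloor}.$$
Taking $t=0$ and summing over $t'\ge t_0$ proves the bound on $\mathbb EX$.

Let $X_i$ be agent $i$'s contribution to $X$. The same inequality shows that $\mathbb E[X_i\mid\mathcal F_t]$ is the sum of the terms already observed plus a vector of norm at most $4B\tau$. Condition successively at times $t_0,\dots,t_0+m$. This writes $X_i-\mathbb EX_i$ as a sum of $m+1$ martingale differences, each of norm at most $10B\tau$.

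These differences depend only on agent $i$'s trajectory. By independence, listing them agent by agent gives one martingale with at most $2nm$ increments.

Pinelis [22, Theorem 3.5] shows that a Hilbert-space martingale started at zero, with increments bounded by numbers $B_j$, has norm at least $z$ with probability at most $2\exp(-z^2/(2\sum_jB_j^2))$. This proves the tail bound. Integrating the tail gives the moment bound. ∎

**Proof of Lemma IV.7.** Let $\hat H_k$ be the average of $H(Z_t^i)$ over $i\in\mathcal I$ and $t\in W_k$. Put $E_k=\hat H_k-H_{\mathcal I}$. Then
$$\Delta_{k+1}=(I-H_{\mathcal I}/2)\Delta_k-E_k\Delta_k/2+z_k/2.\tag{12}$$
The window $W_k$ starts no earlier than time $k$, so Lemma IV.6 gives
$$\|E_k\|_{16}+\|z_k\|_{16}\le C\big((nm)^{-1/2}+e^{-k/C}\big).\tag{13}$$

That lemma also gives an integer $k_1\le C$ with $\|\mathbb EE_k\|_F\le\lambda/24$ for all $k\ge k_1$. Let $\mathcal G$ be the event that $\|E_k\|_F\le\lambda/12$ for all $k_1\le k<K$. The tail bound and a union bound give $\mathbb P(\mathcal G^c)\le2Ke^{-nm/C}$.

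On $\mathcal G$, (12) and Lemma IV.5(ii) imply
$$|\Delta_{k+1}|\le(1-\lambda/8)|\Delta_k|+\tfrac32\|z_k\|,\qquad k_1\le k<K.$$
Iterating from $k_1$ and using Lemma IV.5(i), we get
$$\|\Delta_k\|\mathbf 1_{\mathcal G}\le C\,3^{k_1}(1-\lambda/8)^{k-k_1}+\tfrac32\sum_{j<k}(1-\lambda/8)^{k-1-j}\|z_j\|.$$
Take the constant in the hypothesis large enough that $K_0\ge32k_1/\lambda$. For $k\ge K_0$, the first term is then at most $Ce^{2k_1-\lambda k/8}\le Ce^{-\lambda k/16}$. In particular, the factor $3^{k_1}$ does not enter the constants. By (13), the sum has $\|\cdot\|_{16}$-norm at most $C((nm)^{-1/2}+e^{-k/C})$.

Off $\mathcal G$, Lemma IV.5(i) gives, for $k\le K$,
$$\|\Delta_k\mathbf 1_{\mathcal G^c}\|_{16}\le C\,3^K\,\mathbb P(\mathcal G^c)^{1/16}\le Ce^{-K},$$
provided the constant in $nm\ge CK$ is large enough. Combining the two cases,
$$\|\Delta_k\|_{16}\le C\big((nm)^{-1/2}+e^{-K_0/C}\big),\qquad K_0\le k\le K.\tag{14}$$

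Finally, summing (12) over $K_0\le k<K$ gives the averaging identity of [6]:
$$H_{\mathcal I}\bar\Delta-\bar z=\frac{2(\Delta_{K_0}-\Delta_K)}{K-K_0}-\frac1{K-K_0}\sum_{k=K_0}^{K-1}E_k\Delta_k.$$
Bound the first term by (14). For the second, Hölder's inequality, (13), and (14) give
$$\|E_k\Delta_k\|_8\le C\big((nm)^{-1}+e^{-K_0/C}\big).$$
Multiplying by $H_{\mathcal I}^{-1}$ completes the proof. ∎

## V. Conclusion and Future Directions

Parameter-free federated TD learning can keep the full linear speedup for exponentially many agents while converging to each agent's own solution. Its optimal per-agent error is $1/(NT)+\min\{\varepsilon^2,\ln(eN)/T\}$, plus a term exponentially small in $T$. Two communication rounds suffice once $T\ge\ln^4(eN)$.

Our optimality claims concern $N$, $T$, and $\varepsilon$. We have not optimized the polynomial dependence on $\tau$ and $1/\lambda$ or the base of the exponential term, and we have not tested the method numerically. It remains open whether a bounded number of rounds with $O(d)$ memory suffices for every $N$. Other directions are to adapt to unknown clusters of similar agents, and to extend the method to Q-learning, where nonlinearity creates a bias that gaps alone do not remove.
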